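\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\PB}{\overline{\mathbf{P}}}
\newcommand{\QQ}{\mathbf{Q}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Metastability of Subsampling MCMC]{Metastability of Subsampling MCMC Chains near their Large-Data Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Metropolis--Hastings chain that looks at a new subsample of $n$ out of $N$ data points at each step has a natural large-data limit, in which every subsample is drawn from the population. We ask how long the real chain can be run before this limit stops describing it. Suppose that the limiting chain relaxes in $\tau$ steps, in the sense of either a spectral gap or a drift condition. We show that, for a typical data set, the real chain stays within total variation distance $O(\sqrt{n\tau/N})$ of the stationary law of the limit for $\tau\exp(cN/(n\tau))$ steps. The constants are universal. Nothing is assumed about the likelihood, the dimension or the ergodicity of the real chain, and the two kernels need not be uniformly close. Both the error and the order of the exponent are sharp.
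\end{abstract}

\maketitle

\section{Introduction}

When a data set is too large to be read at every step of a Markov chain Monte Carlo (MCMC) run, it is tempting to base each accept/reject decision on a random subsample \cite{KCW14,BDH17}. The resulting chain is hard to study. It is usually not reversible, its stationary law is unknown, and its kernel depends on all of the data in a complicated way.

Pillai and Smith \cite[Section 5.1]{PS14} remove the last difficulty by passing to a \emph{large-data limit}, in which each subsample of size $n$ is drawn from the population rather than from the $N$ observed points. They prove that the first $T$ steps of the two chains agree in law, after averaging over the data, up to an error of $n^2(T+1)^2/N$. They then propose to treat the real kernel as a small perturbation of the limiting one.

This estimate expires once about $\sqrt N$ data points have been read, whereas a real run passes through one fixed data set many times. Nor does it imply the uniform closeness that perturbation theory requires. A rich model can have, for every $N$, parameter values that overfit the data, and at these values the two kernels are very different. The chain chooses where to go by looking at the same data, so it may find them. This raises a question that does not seem to have been asked: \emph{for how long does a subsampling chain behave as if it had infinite data?}

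\subsection{Our Contribution}
Let $K_D$ be the kernel of the chain run on the data set $D$. Let $K$ be its large-data limit, with stationary law $\pi$ and relaxation time $\tau$. Our main result, Theorem \ref{ThmMain}, is that
\begin{equation}\label{EqIntro}
\E\Big[\max_{t\le T}\|\pi K_D^t-\pi\|_{\TV}^2\Big]\le C\Big(\frac{n\tau}{N}+\frac{T}{\tau}\,e^{-cN/(n\tau)}\Big)
\end{equation}
for universal constants $c,C$, with a similar bound for other starting distributions. The distance is computed for each data set before averaging. The only hypothesis is that the \emph{limiting} chain mixes.

Theorem \ref{ThmSharp} shows that the first term is attained, and that the left side can be close to $1$ when $T\ge\tau e^{4N/(n\tau)}$. In the worst case, then, the answer to our question is $\tau\exp(\Theta(N/(n\tau)))$ steps. The limit describes a long-lived phase of the real chain, which need not be its equilibrium.

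On the way we prove a perturbation bound in R\'enyi divergence whose smallness condition does not deteriorate as the order tends to one (Theorem \ref{ThmPert}). We also replace the path estimate of \cite{PS14} by $nT/N$, which is of the right order (Theorem \ref{ThmPath}).

\subsection{Guide to the Paper}
Section \ref{SecNot} fixes notation and Section \ref{SecTech} states the perturbation bound. Section \ref{SecSub} defines the algorithms and gives the main theorem, with its consequence for Monte Carlo error. Section \ref{SecSharp} contains the matching lower bounds. All proofs are in the Appendix.

\subsection{Related Literature}
The perturbation theory of Markov chains has grown considerably since \cite{Mit05,PS14}; see \cite{AFEB16,RS18,JM17,MRS20,NR21} and the survey \cite{RSQ24}. These papers measure the perturbation by an operator norm, or by a supremum over states that may be weighted or restricted to a large set. They obtain bounds that hold for all time. Under our hypotheses no such bound is true. The same comment applies to time-uniform generalization bounds for stochastic gradient methods \cite{FR21,ZGRS23}, which impose conditions on the loss that make the finite-data chain contract. The agreement between training on reused data and on fresh data has been studied empirically in \cite{NNS21}.

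Among papers on subsampling MCMC itself, \cite{JPS20} proves lower bounds on the cost of chains that approximate the full posterior. The recent paper \cite{ZT26} compares a tempered posterior with a chain that keeps the subsample as part of its state. For the large-data limit we know only of \cite[Lemma 5.1]{PS14}, and of a remark in the appendix there, given without proof, that $nT=o(N/\log N)$ suffices for likelihoods bounded above and below.

Our closest technical debt is to Blanc \cite{Bla23}, who showed that $T$ adaptively chosen one-bit queries to subsamples of size $n$ have mutual information at most $4nT/N$ with the data. That bound grows with $T$, and it stops ruling out overfitting at $T\approx(N/n)^2$. Theorem \ref{ThmPath} follows quickly from it, by a chain rule argument of the kind used in \cite{ACLST22}. For \eqref{EqIntro} we use as a tool an $L^2$ form of Blanc's bound, Lemma \ref{LemDec}. Like his proof, ours compares with a smoothed algorithm that sees half of the data. The lemma amounts to a bound on Sibson's mutual information, whose use for changes of measure is due to \cite{EGI21}.

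Repairing a kernel on a bad set and then bounding the chance of visiting that set is a device we take from \cite{LLT22}, where it is applied to Langevin dynamics with an inexact score. The weighted metric in our treatment of drift conditions comes from \cite{HM11}.

\section{Notation}\label{SecNot}

All spaces are Polish and all maps are measurable. The letters $c,C$ denote positive universal constants that may change from line to line. For probability measures $\mu,\nu$ we write $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$ and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Relative entropy is $\KL(\mu\|\nu)$, and $\kl(p\|q)$ is its value for Bernoulli laws with means $p,q$. Mutual information is $I(\cdot\,;\cdot)$. For $\lambda>0$ we use the following form of the R\'enyi divergence of order $1+\lambda$:
\[
R_\lambda(\mu\|\nu)=\frac1\lambda\Big(\int\Big(\frac{d\mu}{d\nu}\Big)^{1+\lambda}d\nu-1\Big),
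\]
with $R_\lambda=\infty$ unless $\mu\ll\nu$. None of these quantities increases when the same kernel is applied to both arguments, and
\[
\|\mu-\nu\|_{\TV}^2\le H^2\le\KL\le R_\lambda,\qquad H^2\le2\|\mu-\nu\|_{\TV},\qquad 2\|\mu-\nu\|_{\TV}^2\le\KL.
\]
We also use the Donsker--Varadhan inequality $\mu(f)\le\KL(\mu\|\nu)+\log\nu(e^f)$.

\section{Technical Results}\label{SecTech}

In this section $G$ is a kernel on a space $\Omega$ with stationary law $\pi$. Later it will be the power $K^\tau$ of the limiting kernel.

\begin{assumption}[Relaxation in One Step]\label{Ass}
At least one of the following holds.
\begin{enumerate}
\item \emph{Gap condition:} $\var_\pi(Gf)\le\frac14\var_\pi(f)$ for all $f\in L^2(\pi)$.
\item \emph{Drift condition:} there is $V:\Omega\to[0,\infty)$ with $GV\le(1+V)/16$, such that $\|G(\theta,\cdot)-G(\theta',\cdot)\|_{\TV}\le\frac12$ whenever $V(\theta),V(\theta')\le1$.
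\end{enumerate}
\end{assumption}

\begin{remark}
Reversibility is not required, and the numerical values only fix the unit of time. If $K$ is reversible with absolute spectral gap $\gamma$, then $K^\tau$ satisfies the gap condition for $\tau=\lceil1/\gamma\rceil$. If $K$ has mixing time $\tau_{\rm mix}$, then the drift condition holds with $V=0$ and $\tau=\tau_{\rm mix}$, and the gap condition holds with $\tau=3\tau_{\rm mix}$ by Riesz--Thorin interpolation. If $K$ is $V_0$-uniformly ergodic, then the drift condition holds with $V=V_0/(16\pi(V_0))$ for all large $\tau$.
\end{remark}

\begin{thm}[Perturbation in R\'enyi Divergence]\label{ThmPert}
Let $G$ satisfy Assumption \ref{Ass} and let $0<\lambda\le\frac12$. Let $\tilde G$ be a kernel with
\[
\epsilon(\theta):=R_\lambda\big(\tilde G(\theta,\cdot)\,\|\,G(\theta,\cdot)\big)\le\tfrac1{32}\qquad\text{for all }\theta\in\Omega,
\]
and set $\mu_j=\pi\tilde G^j$. Then for all $i\ge j\ge0$,
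\begin{align}
\|\mu_i-\mu_j\|_{\TV}&\le Ce^{-\lambda j/50},\label{EqForget}\\
\|\mu_j-\pi\|_{\TV}^2&\le C\,\pi(\epsilon).\label{EqBias}
\end{align}
Under the gap condition, also $H^2(\mu_j,\pi)\le C\pi(\epsilon)$.
\end{thm}

\begin{remark}
Two features will matter. The bias depends on the \emph{average} of $\epsilon$ under the unperturbed law. Also, neither the threshold $1/32$ nor the constant in \eqref{EqBias} depends on $\lambda$, even though the rate in \eqref{EqForget} does.
\end{remark}

\section{Subsampling Chains and their Large-Data Limits}\label{SecSub}

\subsection{Subsampling Metropolis--Hastings Algorithms}
Let $D=(x_1,\dots,x_N)$ be an i.i.d.\ sample from a law $P_*$. Fix $1\le n\le N$ and write
\[
m=N/n
\]
for the number of steps in one pass through the data. A \emph{batch} $B$ is an ordered $n$-tuple of distinct indices, and $x_B$ denotes the corresponding data.

Fix a proposal kernel $L$ on $\Omega$ and an acceptance rule $a(\theta,\ell;x_1^*,\dots,x_n^*)\in[0,1]$. At step $t$ the chain draws $\ell_t\sim L(X_{t-1},\cdot)$, a new uniform batch $B$, and a bit $b_t$ with mean $a(X_{t-1},\ell_t;x_B)$. It sets $X_t=\ell_t$ if $b_t=1$ and $X_t=X_{t-1}$ otherwise. We call this kernel $K_D$. Its large-data limit $K$ uses $n$ new draws from $P_*$ in place of $x_B$. The acceptance probabilities of $K_D$ and $K$ are therefore
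\[
p(\theta,\ell)=\text{the average over $B$ of }a(\theta,\ell;x_B),\qquad q(\theta,\ell)=\E[p(\theta,\ell)].
\]

The main example, for a prior $\pi_0$ and likelihood $\varphi$, is
\begin{equation}\label{EqMH}
a=\min\Big(1,\ \frac{\pi_0(\ell)L(\ell,\theta)}{\pi_0(\theta)L(\theta,\ell)}\prod_{i=1}^n\frac{\varphi(x_i^*\mid\ell)}{\varphi(x_i^*\mid\theta)}\Big).
\end{equation}
For a correctly specified model, $K_D$ and $K$ are then the kernels $K^{(\mathrm{Simp-Wide})}_{1,n}$ and $K^{(\mathrm{Lim})}_n$ of \cite[Algorithms 5 and 6]{PS14}. The definition also covers Algorithm 3 of that paper, and the sequential tests of \cite{KCW14} if they are stopped after at most $n$ points. The proposal, the rule and the initial law may depend on $n$ and $N$, but not on $D$. In particular we do not treat control variates computed from the full data.

\subsection{Convergence of Paths}
The \emph{transcript} of $T$ steps is $\omega=(X_0,\ell_1,b_1,\dots,\ell_T,b_T)$. It determines the path of the chain. Let $\PP_D^T$ be its law under $K_D$, let $\PB^T=\E[\PP_D^T]$, and let $\QQ^T$ be its law under $K$, all with the same initial law. We first bound the dependence between the transcript and the data.

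\begin{lemma}[Decoupling]\label{LemDec}
Let $\omega\sim\PP_D^T$ given $D$. Then $I(D;\omega)\le4T/m$, and for every function $F\ge0$,
\[
\E[F(D,\omega)]\le e^{2T/m}\,\sup_{\omega'}\E[F(D,\omega')^2]^{1/2},
\]
where the supremum is over non-random transcripts.
\end{lemma}

The first assertion is Blanc's \cite{Bla23}. It leads to:

\begin{thm}[Paths up to One Pass]\label{ThmPath}
For every initial law and every $T$, we have $\KL(\PB^T\|\QQ^T)\le2T^2/m^2$ and
\[
\|\PB^T-\QQ^T\|_{\TV}\le\frac{nT}{N},\qquad \E[H^2(\PP_D^T,\QQ^T)]\le\frac{6nT}{N}.
\]
\end{thm}

\subsection{The Metastability Theorem}
Entire paths need not be close after one pass through the data (see Theorem \ref{ThmSharp}). Our main result says that the marginal laws remain close for exponentially longer.

\begin{thm}[Metastability of the Large-Data Limit]\label{ThmMain}
There are universal constants $c,C>0$ with the following property. Let $K$ have stationary law $\pi$, let $K^\tau$ satisfy Assumption \ref{Ass}, and set
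\[
\mathcal E(T)=\frac{n\tau}{N}+\frac{T}{\tau}\exp\Big(-\frac{cN}{n\tau}\Big).
\]
Then for every $T$,
\begin{equation}\label{EqMain}
\E\Big[\max_{t\le T}\|\pi K_D^t-\pi\|_{\TV}^2\Big]\le C\,\mathcal E(T).
\end{equation}
Under the gap condition, the same holds with $H^2(\pi K_D^t,\pi)$ in place of $\|\pi K_D^t-\pi\|^2_{\TV}$. Moreover, under either condition, for every initial law $\mu$ and every $t_0\le T$,
\begin{equation}\label{EqMainStart}
\E\Big[\max_{t_0\le t\le T}\|\mu K_D^t-\pi\|_{\TV}^2\Big]\le3\|\mu K^{t_0}-\pi\|_{\TV}^2+\frac{18nt_0}{N}+3C\,\mathcal E(T).
\end{equation}
\end{thm}

\begin{remark}
We describe how the exponent arises. Put $v=m/\tau$. For a fixed state, we want $K_D^\tau$ to be close to $K^\tau$ except on a set of data of probability $e^{-cv}$. Since $q$ can be arbitrarily small, this leads us to measure closeness in $R_\lambda$ with $\lambda\approx1/v$. We then repair the chain wherever it is not close.

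By Theorem \ref{ThmPert}, the law of the repaired chain is constant up to an error $e^{-cv}$ after about $v^2$ blocks of $\tau$ steps, which is about $v$ passes through the data. Lemma \ref{LemDec} loses a constant factor per pass, so it shows that repairs are exponentially rare for just this long. They then stay exponentially rare at every later time.
\end{remark}

\subsection{Convergence of Monte Carlo Estimates}

\begin{cor}\label{CorMC}
Let $K^\tau$ satisfy the gap condition. Run $K_D$ from $X_0\sim\pi$ for $T$ steps, at a total cost of $M=nT$ data reads. Then for all $f:\Omega\to[0,1]$,
\[
\E\Big[\Big(\frac1T\sum_{t=1}^Tf(X_t)-\pi(f)\Big)^2\Big]\le C\Big(\frac\tau T+\mathcal E(T)\Big).
\]
In particular, the error is at most $Cn\tau(M^{-1}+N^{-1})$ when $T\le\tau e^{cN/(2n\tau)}$, with $c$ as in Theorem \ref{ThmMain}.
\end{cor}

\begin{remark}[How Much Data Does Resampling Use?]
Pillai and Smith ask what is gained by drawing a new subsample at each step, compared with fixing one subsample in advance. Theorem \ref{ThmMain} does not say whether $\pi$ is a good statistical target, but it does limit how much data the gain can depend on. Fix in advance a pool of $\lceil n\tau/\varepsilon^2\rceil\le N$ points and draw all batches from the pool. This chain and the chain that uses all $N$ points have the same large-data limit. Started from $\pi$, their marginal laws are thus within $C\varepsilon$ of each other, in root mean square, for $\tau e^{c/\varepsilon^2}$ steps, however large $N$ is.
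\end{remark}

\section{Sharpness and Future Work}\label{SecSharp}

\subsection{Sharpness of the Bounds}
All of our lower bounds come from one family of models.

\begin{example}[Rare Features]\label{ExRare}
Fix integers $\tau\ge2$ and $J\ge1$. Put $h=1/\tau$ and $\gamma=h/(1-h)$, and define $\zeta$ by $(1-\zeta)^n=1-h$. The data lie in $\{0,1\}^J$ and $\Omega=\{0,1,\dots,J\}$. Under the true parameter $0$, the coordinates are independent Bernoulli$(\zeta)$ variables. The parameter $j\ge1$ changes the mean of coordinate $j$ to a small number $\xi^2$. The prior has $\pi_0(0)/\pi_0(j)=\xi$. The proposal is the reversible kernel
\[
L(0,j)=\gamma/J,\qquad L(0,0)=1-\gamma,\qquad L(j,0)=1,
\]
and the acceptance rule is \eqref{EqMH}.

Thus $j$ is the hypothesis that feature $j$ essentially never occurs, and the chain abandons it upon seeing that feature. With infinite data this takes about $\tau$ steps. If the feature happens to be missing from $D$, then $j$ is a trap.
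\end{example}

\begin{thm}[Lower Bounds]\label{ThmSharp}
Fix $n,N$ and an integer $2\le\tau\le m$. Each of the following holds for some model in Example \ref{ExRare}, which may depend on $t$ or $T$. In \emph{(1)} and \emph{(2)}, $K^\tau$ satisfies both conditions of Assumption \ref{Ass}.
\begin{enumerate}
\item Given $t\ge\tau$, we have $\E\|\pi K_D^t-\pi\|_{\TV}^2\ge c\,n\tau/N$.
\item Given $t\ge\tau e^{4N/(n\tau)}$, we have $\E\|\pi K_D^t-\pi\|_{\TV}\ge1-2e^{-N/(n\tau)}$.
\item Given $2\le T\le cm$, the laws of $(X_1,\dots,X_T)$ under $\PB^T$ and $\QQ^T$ are at total variation distance at least $c\,nT/N$.
\end{enumerate}
\end{thm}

\begin{remark}
Some restriction on how a step uses its batch is also necessary. If the next state is simply a sampled data point and $P_*$ has no atoms, then $\tau=1$ but $\|\pi K_D-\pi\|_{\TV}=1$ for every $N$.
\end{remark}

\subsection{Future Work}

\begin{remark}[Open Question]
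The sequential tests of \cite{KCW14} usually stop early but occasionally read most of the data. What is the analogue of Theorem \ref{ThmMain} in terms of the distribution of the batch size, rather than its maximum?
\end{remark}

\begin{remark}[Open Question]
Our proof gives a very small value of $c$ in the exponent. What is the best value?
\end{remark}

\appendix
\section{Proofs}

\subsection{Proofs for Section \ref{SecTech}}

Throughout the Appendix, $r=1+\lambda$ and
\[
\Phi(y,z)=|y|^r-|z|^r-r\,\mathrm{sgn}(z)|z|^{\lambda}(y-z),\qquad\psi(y)=\mathrm{sgn}(y)|y|^{r/2}.
\]

\begin{lemma}\label{LemBreg}
For all real $y,z$ we have $\Phi(y,z)\ge\frac\lambda2(\psi(y)-\psi(z))^2$. If $W=d\mu/d\nu$, then
\begin{equation}\label{EqHellR}
\nu\big((W^{r/2}-1)^2\big)\le\lambda^{-1}\nu(\Phi(W,1))=R_\lambda(\mu\|\nu).
\end{equation}
\end{lemma}

\begin{proof}
The case $z=0$ is clear, so by scaling and symmetry take $z=1$. For $y\ge0$,
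\[
\Phi(y,1)-\lambda(y^{r/2}-1)^2=(2-r)y^r+2\lambda y^{r/2}-ry\ge0
\]
by the AM--GM inequality with weights $(2-r)/r$ and $2\lambda/r$. This also gives \eqref{EqHellR}. For $y<0$,
$\Phi(y,1)=|y|^r+r|y|+\lambda\ge\lambda(|y|^r+1)\ge\frac\lambda2(|y|^{r/2}+1)^2$.
\end{proof}

In the next two proofs $X\sim\pi$, $Y\sim G(X,\cdot)$, and $W$ is the density of $\tilde G(X,\cdot)$ with respect to $G(X,\cdot)$, evaluated at $Y$.

\begin{proof}[Proof of Theorem \ref{ThmPert} under the gap condition]
The gap condition says that any function of $X$ and any function of $Y$ have correlation at most $\frac12$. Hence for $w,w'\in L^2(\pi)$,
\begin{equation}\label{EqCorr}
\E[(w(X)-w'(Y))^2]\ge\tfrac34\var_\pi(w).
\end{equation}
Let $h\in L^r(\pi)$, possibly signed. Put $F=h(X)W$ and $A=\pi(|h|^r\epsilon)$. The measure $(h\pi)\tilde G$ has $\pi$-density $g$, where $g(Y)=\E[F\mid Y]$. By Lemma \ref{LemBreg},
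\begin{align*}
\E[(\psi(F)-\psi(h(X)))^2]&\le A,\\
\tfrac\lambda2\E[(\psi(F)-\psi(g(Y)))^2]&\le\E[\Phi(F,g(Y))]=\|h\|_r^r+\lambda A-\|g\|_r^r.
\end{align*}
Apply \eqref{EqCorr} to $\psi(h)$ and $\psi(g)$, and use $(y+z)^2\le2y^2+2z^2$. This gives $\frac34\var_\pi(\psi(h))\le6A+\frac4\lambda(\|h\|_r^r-\|g\|_r^r)$, that is,
\begin{equation}\label{EqDiss}
\|h\|_r^r-\|g\|_r^r\ge\tfrac{3\lambda}{16}\big(\var_\pi(\psi(h))-8\pi(|h|^r\epsilon)\big).
\end{equation}

Suppose first that $\pi(h)=0$, and let $w=\psi(h)$. After a change of sign we may assume $\pi(w)\ge0$. The condition $\pi(h)=0$ means that $\|w_+\|_{2/r}=\|w_-\|_{2/r}$. Since $w_-\le|w-\pi(w)|$,
\[
\pi(w)\le\|w_+\|_{2/r}=\|w_-\|_{2/r}\le\|w_-\|_2\le\var_\pi(w)^{1/2}.
\]
So $\var_\pi(w)\ge\frac12\pi(w^2)=\frac12\|h\|_r^r$. As $\epsilon\le\frac1{32}$, inequality \eqref{EqDiss} now gives $\|g\|_r^r\le(1-\frac{3\lambda}{64})\|h\|_r^r$, and hence $\|g\|_r\le e^{-\lambda/50}\|h\|_r$.

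Thus $\tilde G$ is a strict contraction on the closed set of probability densities in $L^r(\pi)$. Let $f$ be its fixed point, let $\tilde\pi=f\pi$, and now put $w=f^{r/2}$. Jensen's inequality gives $\pi(w)\le1\le\pi(w^2)$. By \eqref{EqDiss} with $h=g=f$, and the bound $w^2\le2\pi(w)^2+2(w-\pi(w))^2$,
\[
\var_\pi(w)\le8\pi(w^2\epsilon)\le16\pi(\epsilon)+\tfrac12\var_\pi(w).
\]
So $\var_\pi(w)\le32\pi(\epsilon)\le1$. In particular $\|f\|_r^r\le2$ and $\|f-1\|_r\le3$, and the contraction gives \eqref{EqForget}. Also $(1-\pi(w))^2\le1-\pi(w)^2\le\var_\pi(w)$, so
\[
H^2(\tilde\pi,\pi)\le\pi((w-1)^2)\le2\var_\pi(w)\le64\pi(\epsilon).
\]
Finally, $H(\mu_j,\pi)\le H(\pi\tilde G^j,\tilde\pi\tilde G^j)+H(\tilde\pi,\pi)\le2H(\tilde\pi,\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmPert} under the drift condition]
Iterating the drift inequality gives $\pi(V)\le\frac1{15}$ in the usual way. Put $\kappa=\lambda/4$, $U=(1+V)^\kappa$ and $u=(U-1)/\kappa$. By H\"older's inequality,
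\[
\tilde G\big((1+V)^{\lambda/r}\big)\le(1+\lambda\epsilon)^{1/r}(1+GV)^{\lambda/r}\le\big(e^{1/32}(1+GV)\big)^{\lambda/r}.
\]
Since $\kappa\le\lambda/r$, Jensen's inequality yields $\tilde GU\le\rho^\kappa U$, where $\rho=e^{1/32}(\frac1{1+V}+\frac1{16})$. Thus $\tilde Gu-u\le U(\rho-1)$. If $\rho>1$, this is at most $(1+V)(\rho-1)\le\frac{17}{16}e^{1/32}-1$. If $V>1$, then $\rho\le0.6$. Therefore
\begin{equation}\label{EqDrift}
\tilde Gu-u\le0.1\ \text{ everywhere},\qquad\tilde Gu-u\le-0.4\,U\ \text{ on }\{V>1\}.
\end{equation}

Let $d(\theta,\theta')=(3+u(\theta)+u(\theta'))\mathbf 1_{\theta\ne\theta'}$. Take $\theta\ne\theta'$ with $V(\theta)\ge V(\theta')$, and move both points by a maximal coupling of $\tilde G$. We claim that the expected value of $d$ decreases by at least $0.3\,U(\theta)$. If $V(\theta)>1$, this follows from \eqref{EqDrift}. Otherwise, Pinsker's inequality gives $\|\tilde G(\theta,\cdot)-\tilde G(\theta',\cdot)\|_{\TV}\le\frac12+\frac18+\frac18$. The decrease is then at least $\frac34-0.2\ge0.3\,U(\theta)$, which proves the claim. Note also that $U(\theta)\ge\max(1,\kappa d(\theta,\theta')/2)$.

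Start the coupled chain from a maximal coupling of $\mu_0$ and $\mu_1$, and let $d_j$ be the mean of $d$ at time $j$. The claim shows that
\[
d_{j+1}\le(1-0.15\kappa)d_j,\qquad d_{j+1}\le d_j-0.3\,\|\mu_{j+1}-\mu_j\|_{\TV}.
\]
We show below that $d_0\le C\sqrt{\pi(\epsilon)}$. Summing the second inequality then gives $\|\mu_i-\mu_j\|_{\TV}\le4d_j\le4e^{-\lambda j/50}d_0$, which proves \eqref{EqForget} and, on taking $j=0$, \eqref{EqBias}.

We have
\[
d_0=\int(\tfrac32+u)\,d|\mu_1-\pi|\le\E\big[|W-1|(\tfrac32+u(Y))\big].
\]
Here $\E[(\sqrt W-1)^2]\le\pi(\epsilon)$, and so $\E|W-1|\le2\sqrt{\pi(\epsilon)}$. On the event $W^2\ge1+V(Y)$ we have $u(Y)\le\frac4\lambda(W^{\lambda/2}-1)\le\frac2\lambda(W^\lambda-1)$, while concavity gives
\[
\Phi(W,1)=r\int_1^W(y^\lambda-1)\,dy\ge\tfrac12(W-1)(W^\lambda-1).
\]
On the complementary event, $\sqrt W+1\le2(1+V(Y))^{1/4}$, and $u\le4(1+V)^{1/4}$ always holds. In both cases,
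\[
|W-1|\,u(Y)\le4\lambda^{-1}\Phi(W,1)+8\,|\sqrt W-1|\sqrt{1+V(Y)}.
\]
By Cauchy--Schwarz, the right side has mean at most $4\pi(\epsilon)+9\sqrt{\pi(\epsilon)}$.
\end{proof}

\subsection{Proofs for Section \ref{SecSub}}

We use Finner's generalization of H\"older's inequality \cite{Fin92}. Let $F_1,\dots,F_k\ge0$ be functions of independent variables $x_1,\dots,x_N$, where $F_j$ depends only on the coordinates in a set $S_j$. If the weights $w_j\ge0$ satisfy $\sum_{j:\,i\in S_j}w_j\le1$ for each $i$, then
\begin{equation}\label{EqFinner}
\E\Big[\prod_jF_j^{w_j}\Big]\le\prod_j\E[F_j]^{w_j}.
\end{equation}
From now on $\|\cdot\|_k$ is the $L^k$ norm with respect to the law of $D$. Let $\delta(\theta,\ell)$ be the divergence $R_\lambda$ of Bernoulli$(p(\theta,\ell))$ from Bernoulli$(q(\theta,\ell))$. We write $p_t,q_t,\delta_t$ for the values of $p,q,\delta$ at $(X_{t-1},\ell_t)$.

\begin{lemma}[A Single Decision]\label{LemOne}
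Fix $\theta$ and $\ell$. For every probability law $\rho$ on data sets,
\begin{equation}\label{EqOneKL}
m\,\kl(\rho(p)\,\|\,q)\le\KL(\rho\,\|\,P_*^{N}).
\end{equation}
For every integer $1\le k\le1/(2\lambda)$, we have $\|\delta\|_k\le5k/m$.
\end{lemma}

\begin{proof}
Each index belongs to a fraction $1/m$ of all batches. Applying \eqref{EqFinner} to the functions $e^{za(\theta,\ell;x_B)}$, with equal weights of total mass $m$, gives a form of Hoeffding's bound for U-statistics \cite{Hoe63}:
\begin{equation}\label{EqMGF}
\E[e^{zmp}]\le(1-q+qe^z)^m,\qquad z\in\mathbb R.
\end{equation}
The Legendre transform of $\log(1-q+qe^z)$ is $\kl(\cdot\|q)$. So the Donsker--Varadhan inequality gives \eqref{EqOneKL}, and Chernoff's bound on each side of $q$ gives $\P[m\,\kl(p\|q)>y]\le2e^{-y}$. Since $2(2k)!\le(2k)^{2k}$, it follows that $\|\kl(p\|q)\|_{2k}\le2k/m$.

If $q\in\{0,1\}$, then $\delta=0$ almost surely. Otherwise let $w_*=\max(\frac pq,\frac{1-p}{1-q})$, so that $w_*\ge1$ and $\E[w_*]\le2$. Comparing second derivatives shows that
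\[
\lambda^{-1}\Phi(w,1)\le r\max(1,w)^\lambda(w\log w-w+1),\qquad w\ge0.
\]
Hence $\delta\le r\,w_*^\lambda\,\kl(p\|q)$. As $2k\lambda\le1$, we have $\|w_*^\lambda\|_{2k}\le2^\lambda$. Cauchy--Schwarz gives $\|\delta\|_k\le\frac32\sqrt2\cdot2k/m\le5k/m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemDec}]
Let $\sigma$ be the measure on transcripts under which $X_0$ has the initial law, $\ell_t\sim L(X_{t-1},\cdot)$, and each $b_t$ carries counting measure. It does not depend on $D$. For a fixed transcript $\omega$, let $a_t(B)$ be the probability that batch $B$ produces the recorded bit $b_t$, and let $\bar a_t$ be its average over $B$. Then $\PP_D^T$ has $\sigma$-density $f_D(\omega)=\prod_t\bar a_t$.

Let $k=\lfloor m/2\rfloor$ and let $\mathbf B=(B_1,\dots,B_k)$ be independent uniform batches. Write $\E_{\mathbf B}$ for the average over $\mathbf B$ with $D$ and $\omega$ fixed. Define
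\[
A_t=\sum_{j=1}^ka_t(B_j),\qquad f_D^{\mathbf B}(\omega)=\prod_{t=1}^T\frac{A_t+1}{k+2}.
\]
The factors for $b_t=0$ and $b_t=1$ sum to one, so $f_D^{\mathbf B}$ is a probability density with respect to $\sigma$. Since $y^a\le1-a+ay$ for $a\in[0,1]$,
\[
\E_{\mathbf B}\Big[\frac1{A_t+1}\Big]=\int_0^1\E_{\mathbf B}[y^{A_t}]\,dy\le\int_0^1(1-\bar a_t+\bar a_ty)^k\,dy\le\frac1{(k+1)\bar a_t}.
\]
By Jensen's inequality, $(k+1)\bar a_t\le\exp(\E_{\mathbf B}\log(A_t+1))$. Multiplying over $t$ and using $k+1\ge m/2$,
\[
f_D(\omega)\le(1+2/m)^T\exp\big(\E_{\mathbf B}\log f_D^{\mathbf B}(\omega)\big).
\]
A given index occurs in $\mathbf B$ with probability at most $k/m\le\frac12$. We may therefore apply \eqref{EqFinner} with each value of $\mathbf B$ weighted by twice its probability. Together with Jensen's inequality, this gives
\[
\big\|\exp\big(\E_{\mathbf B}\log f_D^{\mathbf B}(\omega)\big)\big\|_2\le\exp\big(\E_{\mathbf B}\log\|f_D^{\mathbf B}(\omega)\|_1\big)\le\E_{\mathbf B}\|f_D^{\mathbf B}(\omega)\|_1.
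\]
The right side has $\sigma$-integral one, so
\[
Z:=\int\|f_D(\omega)\|_2\,\sigma(d\omega)\le e^{2T/m}.
\]
The bound on $\E[F]=\int\E[f_D(\omega)F(D,\omega)]\,\sigma(d\omega)$ now follows from Cauchy--Schwarz. For the mutual information, compare with the probability density $\nu(\omega)=\|f_D(\omega)\|_2/Z$. Under the joint law of $(D,\omega)$,
\[
I(D;\omega)\le\E\Big[\log\frac{f_D(\omega)}{\nu(\omega)}\Big]\le\log\int\frac{\|f_D(\omega)\|_2^2}{\nu(\omega)}\,\sigma(d\omega)=2\log Z.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmPath}]
Let $\rho_t$ be the conditional law of $D$ given the first $t-1$ steps of the transcript. Conditioning also on $\ell_t$ does not change it. Under $\PB^T$, the bit $b_t$ has conditional mean $\rho_t(p_t)$, and the proposals have the same conditional laws as under $\QQ^T$. By the chain rule, \eqref{EqOneKL} and Lemma \ref{LemDec},
\[
\KL(\PB^T\|\QQ^T)=\sum_{t=1}^T\E[\kl(\rho_t(p_t)\|q_t)]\le\frac1m\sum_{t=1}^T\E[\KL(\rho_t\|P_*^N)]\le\sum_{t=1}^T\frac{4(t-1)}{m^2}\le\frac{2T^2}{m^2}.
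\]
Pinsker's inequality gives the total variation bound. For $T\le m$,
\[
\E[H^2(\PP_D^T,\QQ^T)]\le\E[\KL(\PP_D^T\|\QQ^T)]=I(D;\omega)+\KL(\PB^T\|\QQ^T)\le6T/m.
\]
For $T>m$ the bound is trivial, because $H^2\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Let $s=\lfloor m/(20000\tau)\rfloor$. We may assume that $s\ge1$, since otherwise \eqref{EqMain} is trivial for large $C$. Put
\[
\lambda=\frac1{2s},\qquad\eta=\frac1{64},\qquad G=K^\tau,\qquad G_D=K_D^\tau.
\]

\emph{Step 1: the repaired kernel.} Fix $D$ and a starting state $\theta$. Run $\tau$ steps, keeping track of $S_t=\delta_1+\dots+\delta_t$, which is known once $\ell_t$ has been drawn. Accept $\ell_t$ with probability $p_t$ if $S_t\le\eta$, and with probability $q_t$ otherwise. Let $\tilde G(\theta,\cdot)$ be the law of the final state, and define $\epsilon$ and $\mu_j$ as in Theorem \ref{ThmPert}. These objects depend on $D$.

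The transcript of the repaired block has a density $W$ with respect to the law $\QQ_\theta$ of $\tau$ steps of $K$ from $\theta$. Let $\hat\delta_t=\delta_t$ if $S_t\le\eta$ and $\hat\delta_t=0$ otherwise, and put $\hat S=\sum_t\hat\delta_t\le\min(\eta,S_\tau)$. Conditioning one step at a time gives
\[
1=\QQ_\theta\Big(W^r\prod_{t=1}^\tau(1+\lambda\hat\delta_t)^{-1}\Big)\ge\QQ_\theta\big(W^re^{-\lambda\hat S}\big).
\]
Let $\hat\epsilon=(\QQ_\theta(W^r)-1)/\lambda$, so that $\epsilon(\theta)\le\hat\epsilon$. The display shows first that $\hat\epsilon\le(e^{\lambda\eta}-1)/\lambda\le\frac1{32}$. Next, using $e^{-y}\ge1-y$, the bound $W^r\le2+2(W^{r/2}-1)^2$ and \eqref{EqHellR}, it shows that
\[
\hat\epsilon\le\QQ_\theta(W^r\hat S)\le2\QQ_\theta(S_\tau)+2\eta\hat\epsilon.
\]
So $\epsilon(\theta)\le3\QQ_\theta(S_\tau)$. Neither $\pi$ nor $\QQ_\theta$ depends on $D$, so Fubini's theorem and Lemma \ref{LemOne} with $k=1$ give $\E[\pi(\epsilon)]\le15\tau/m$. Theorem \ref{ThmPert} applies for every $D$, and so
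\begin{equation}\label{EqStep1}
\E\Big[\sup_j\|\mu_j-\pi\|_{\TV}^2\Big]\le C\tau/m.
\end{equation}
Under the gap condition the same holds for $H^2$.

\emph{Step 2: repairs are rare at early times.} Let $\beta(\theta)$ be the probability, given $D$, that $S_\tau>\eta$ in a block of $K_D$ started at $\theta$. The real and repaired blocks can be coupled to agree off this event, so $\|G_D(\theta,\cdot)-\tilde G(\theta,\cdot)\|_{\TV}\le\beta(\theta)$. Telescoping $G_D^j-\tilde G^j$ in the two possible orders gives
\begin{equation}\label{EqTele}
\|\pi G_D^j-\mu_j\|_{\TV}\le\min\Big(\sum_{i<j}\pi G_D^i(\beta),\ \sum_{i<j}\mu_i(\beta)\Big).
\end{equation}

Let $F(D,\omega)$ be the indicator that $\delta_{i\tau+1}+\dots+\delta_{(i+1)\tau}>\eta$. For a non-random transcript $\omega$, Lemma \ref{LemOne} and Minkowski's inequality bound the $L^s$ norm of this sum by $5s\tau/m$. By Markov's inequality,
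\[
\E[F(D,\omega)^2]\le(320s\tau/m)^s\le0.016^s\le e^{-4s}.
\]
Set $j_0=100s^2$. For $i\le j_0$, Lemma \ref{LemDec} gives
\[
\E[\pi G_D^i(\beta)]\le\exp\big(2(i+1)\tau/m-2s\big)\le e^{-s},
\]
because $202s^2\tau/m\le s$. The first bound in \eqref{EqTele} then gives $\E[\mu_i(\beta)]\le(j_0+1)e^{-s}$ for all $i\le j_0$.

\emph{Step 3: repairs are rare at all times.} We have $\lambda j_0/50=s$. For $i>j_0$, inequality \eqref{EqForget} therefore gives $\mu_i(\beta)\le\mu_{j_0}(\beta)+Ce^{-s}$ for every $D$. Hence $\E[\mu_i(\beta)]\le Ce^{-s/2}$ for all $i$. By the second bound in \eqref{EqTele},
\begin{equation}\label{EqStep3}
\E\Big[\max_{j\le T/\tau}\|\pi G_D^j-\mu_j\|_{\TV}\Big]\le C\,\frac T\tau\,e^{-s/2}\le C\,\frac T\tau\,e^{-cm/\tau}.
\end{equation}
This also bounds the squared total variation and Hellinger distances, up to a factor of two.

\emph{Step 4: conclusion.} Write $t=j\tau+t'$ with $0\le t'<\tau$, so that $\pi K_D^t=\pi K_D^{t'}G_D^j$. If $\mathrm{dist}$ denotes either total variation or Hellinger distance, then
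\[
\mathrm{dist}(\pi K_D^t,\pi)\le\mathrm{dist}(\pi K_D^{t'},\pi)+\mathrm{dist}(\pi G_D^j,\mu_j)+\mathrm{dist}(\mu_j,\pi).
\]
The first term is at most $H(\PP_D^\tau,\QQ^\tau)$ for the initial law $\pi$, and this has mean square at most $6\tau/m$ by Theorem \ref{ThmPath}. Together with \eqref{EqStep1} and \eqref{EqStep3}, this proves \eqref{EqMain} and its Hellinger version. Finally, \eqref{EqMainStart} follows from \eqref{EqMain}, Theorem \ref{ThmPath} and
\[
\|\mu K_D^t-\pi\|_{\TV}\le\|\mu K^{t_0}-\pi\|_{\TV}+\|\mu K_D^{t_0}-\mu K^{t_0}\|_{\TV}+\|\pi K_D^{t-t_0}-\pi\|_{\TV}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorMC}]
We may assume that $\tau\le\min(T,m)$. Split $\{1,\dots,T\}$ into intervals with lengths between $\min(T,m)$ and $4m$. By convexity it is enough to bound $\E[Z^2]$, where $Z$ is the average of $f-\pi(f)$ over one interval $\{t+1,\dots,t+w\}$.

For any law $\mu$ and any $g:\Omega\to[0,1]$ we have $\mu(g)\le2\pi(g)+2H^2(\mu,\pi)$. Apply this with $\mu=\pi K_D^t$ and $g(\theta)=\E[Z^2\mid D,X_t=\theta]$. By Theorem \ref{ThmMain},
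\[
\E[Z^2]\le2\PB^w(Z^2)+C\mathcal E(T),
\]
where on the right $Z$ is computed over the first $w$ steps of a chain started from $\pi$.

By \cite[Theorem 1]{FJS21}, a stationary chain $(Y_i)$ whose kernel satisfies the gap condition, reversible or not, has $\E\exp(z\sum_{i=1}^k(f(Y_i)-\pi(f)))\le e^{3kz^2/8}$ for all real $z$. Apply this under $\QQ^w$ to each residue class modulo $\tau$, which has at most $2w/\tau$ elements. H\"older's inequality gives $\QQ^w(e^{zZ})\le e^{3\tau z^2/(4w)}$, and averaging over a Gaussian $z$ gives $\QQ^w(e^{wZ^2/(6\tau)})\le\sqrt2$. By the Donsker--Varadhan inequality and Theorem \ref{ThmPath},
\[
\PB^w(Z^2)\le\frac{6\tau}w\big(32+\log\sqrt2\big)\le C\Big(\frac\tau T+\frac\tau m\Big).
\]
The last assertion of the corollary follows from $e^{-cm/(2\tau)}\le C\tau/m$.
\end{proof}

\subsection{Proofs for Section \ref{SecSharp}}

\begin{proof}[Proof of Theorem \ref{ThmSharp}]
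As $\xi\to0$, the ratio in \eqref{EqMH} for the move $0\to j$ tends to $\infty$ if feature $j$ is absent from the batch, and to $0$ otherwise. We work with the limiting rule. Both $\Omega$ and the data space are finite and the limiting kernel $K$ is irreducible, so all quantities in the theorem are continuous at $\xi=0$. Each required inequality is proved with room to spare, and so it also holds for small $\xi>0$.

Let $h_j$ be the probability, given $D$, that a batch contains feature $j$. Then $\E[h_j]=h$ and
\[
K_D(0,j)=\gamma(1-h_j)/J,\qquad K_D(j,0)=h_j,\qquad K(0,j)=h/J,\qquad K(j,0)=h.
\]
The kernel $K$ is reversible, with $\pi(0)=\frac12$ and $\pi(j)=\frac1{2J}$. Its eigenvalues other than $1$ lie in $\{1-2h,1-h\}$, and $K(\theta,0)\ge h$ for all $\theta$. Since $(1-h)^\tau\le e^{-1}<\frac12$, the kernel $K^\tau$ satisfies the gap condition, and the drift condition with $V=0$.

Put $\Delta=h_1-h$ and $Y=\Delta\sqrt{m/h}$. Projecting onto sums of functions of single data points, and using $n\zeta\ge h$,
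\[
\var(h_1)\ge N\var(\E[h_1\mid x_1])=\frac{n^2}N\,\zeta(1-\zeta)^{2n-1}\ge\frac h{4m}.
\]
By \eqref{EqMGF}, $\E[e^{zm\Delta}]\le\exp(mh(e^z-1-z))\le e^{mhz^2}$ for $|z|\le1$. Since $mh\ge1$, we may take $z=\pm(mh)^{-1/2}$. Thus
\begin{equation}\label{EqY}
\E[Y^2]\ge\tfrac14,\qquad\E[e^{|Y|}]\le2e.
\end{equation}

\emph{Part (1).} Take $J=1$ and let $g=h_1+\gamma(1-h_1)\in(0,1]$. Solving the two-state recursion gives
\[
\pi K_D^t(0)-\frac12=\frac{\Delta}{2(1-h)}\sum_{i<t}(1-g)^i.
\]
By \eqref{EqY}, there is a universal $C_0$ with $\E[Y^2\mathbf 1_{|Y|\le C_0}]\ge\frac18$. When $|Y|\le C_0$ we have $g\le(C_0+3)/\tau$, so the sum is at least $(1-e^{-g\tau})/g\ge c\tau$. The mean square of the left side is therefore at least $c\tau^2h/m=c\tau/m$.

\emph{Part (2).} Let $v=m/\tau\ge1$. Call $j$ a trap if feature $j$ is absent from $D$. These events are independent, and each has probability $\beta=(1-h)^m\in[4^{-v},e^{-v}]$. A proposed trap is always accepted and is never left. Any other $j$ has $h_j\ge1/m$, so it is left after a mean time of at most $m$. From $0$, a uniform element of $\{1,\dots,J\}$ is proposed after a mean time of $1/\gamma\le\tau$.

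So if a fraction $\beta_D>0$ of the features are traps, the mean time to be trapped from any state is at most $m+(\tau+m)/\beta_D\le3m/\beta_D$. As $J\to\infty$, we have $\beta_D\to\beta$ in probability. By Markov's inequality and bounded convergence,
\[
\limsup_{J\to\infty}\P[X_t\text{ is not a trap}]\le\frac{3m}{t\beta}\le3v\,4^ve^{-4v}\le e^{-v}.
\]
The expected $\pi$-mass of the traps is $\beta/2\le e^{-v}/2$. Hence $\liminf_{J\to\infty}\E\|\pi K_D^t-\pi\|_{\TV}\ge1-\frac32e^{-v}$, and any large $J$ will do.

\emph{Part (3).} Use the model with $J=1$ and $h=\frac12$, so that $\gamma=1$. Given $D$, the signs $1-2X_t$, $t\ge1$, are independent with mean $2\Delta$. Under $\QQ^T$ they are independent with mean $0$. Let $\phi=\arctan(T^{-1/2})$ and $F=\cos(\phi\sum_{t=1}^T(1-2X_t))$. With $y=2\Delta\sqrt T=Y\sqrt{2T/m}$,
\[
\QQ^T(F)-\PB^T(F)=(\cos\phi)^T\,\E\big[1-\mathrm{Re}\,(1+iy/T)^T\big].
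\]
Here $(\cos\phi)^T\ge e^{-1/2}$. For $T\ge2$, the binomial theorem gives $1-\mathrm{Re}\,(1+iy/T)^T\ge y^2/4-y^4e^{|y|}$. By \eqref{EqY}, the expectation is at least $T/(8m)-C(T/m)^2$ when $T\le m/8$. This exceeds $T/(16m)$ when $T\le cm$. Since $|F|\le1$, the claim follows.
\end{proof}

\end{document}
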